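# An Elementary Proof of the Phase Diagram of a Nonlinear Public Goods Game with Environmental Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback between a population and its environment can make cooperation oscillate. Jiang et al. studied this effect in a well-mixed public goods game whose environment shifts between synergy and discounting under linear feedback. They classified the equilibria by linear stability and asserted that a limit cycle exists when the multiplication factor $r$ lies strictly between the group size $N$ and an explicit threshold $r^*$. Their Poincaré–Bendixson argument assumes that interior orbits stay away from the boundary. Here we give a short, complete proof of the classification, treating symmetric and asymmetric nonlinearities together. The cycle comes from the intermediate value theorem, applied to an increasing map of an interval. For $N<r<r^*$, the same argument shows that some limit cycle is attracting and that every nonconstant interior orbit approaches one of finitely many cycles.

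## 1. Introduction

The public goods game (PGG) is a standard model of cooperation in groups. The benefit of one more contribution often depends on how many have already been made. Hauert et al. [1] described this dependence by synergy and discounting, and Zhu et al. [2] let groups meet the two regimes at random.

Behavior can also change the game being played. Weitz et al. [3] coupled replicator dynamics to an environmental variable and found oscillations that approach a heteroclinic cycle on the boundary of the state space. Interior limit cycles were later obtained with mutation [4] and with nonlinear imitation [5]. A proof that such a cycle exists must distinguish it from drift toward the boundary. In [5], for example, the boundary is shown to repel before the Poincaré–Bendixson theorem is applied. Persistence theory offers general tools for this step [6, 7].

Jiang et al. [8] joined these two lines of work by letting the probability of discounting respond to the level of cooperation. Their main result is a phase diagram consisting of the equilibria, their linear stability, and a limit cycle for $N<r<r^*$. For the cycle, they infer from the instability of the boundary equilibria that interior orbits have interior limit sets. Instability alone does not give this, because an orbit can pass ever closer to a chain of unstable equilibria. Indeed, at $r=N\ge3$ their model has only unstable equilibria and no periodic orbit (Proposition 2(d)). We know of no other proof of their result.

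We prove the phase diagram by a route that makes the analysis of boundary limit sets unnecessary. The contributions are as follows.

- For $N<r<r^*$, we obtain an attracting limit cycle from two inequalities for an interval map. The proof needs no Poincaré–Bendixson theorem, trapping annulus, persistence theorem or bifurcation theory.
- We derive the existence and stability conditions once for all nonlinear coefficients. The threshold $r^*$ comes from one substitution, without using the formula for the interior equilibrium.
- Separately from that proof, we establish the convergence to boundary sinks described in [8], with its exceptional orbits. We also give parameters for which the interior sink is not globally attracting.

The tools are classical. Return maps go back to Poincaré, and our use of one is modeled on the textbook treatment of the van der Pol equation [9]. The restriction on limits of interior orbits is the saturation principle of replicator dynamics [7]. The linearization is that of [8], in condensed form. Our contribution is to choose a section on which both inequalities follow from signs alone.

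Section 2 recalls the model, Section 3 states the results, and Section 4 discusses them. Appendices A and B contain the entire proof of the main theorem. Appendix C proves the supplementary statements.

## 2. Model

Groups of size $N\ge2$ are drawn from an infinite well-mixed population with cooperator fraction $x$. A cooperator pays a cost of 1. In a group with $k$ cooperators, every member receives $\frac rN(1+\omega+\dots+\omega^{k-1})$, where $r>0$. The game is discounting ($\omega=1-\delta_d$) with probability $p$, and synergistic ($\omega=1+\delta_s$) otherwise. Here $\delta_s,\delta_d\in(0,1)$, and the symmetric model has $\delta_s=\delta_d$.

A player with $k$ cooperating partners gains $\frac rN\omega^k-1$ by cooperating. Averaging over the partners and the two games gives the payoff difference

$$
G(x,p)=\frac rN\Big[(1-p)(1+\delta_sx)^{N-1}+p(1-\delta_dx)^{N-1}\Big]-1. \tag{1}
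$$

The environment follows $\dot p=\epsilon p(1-p)[\theta x-(1-x)]$, with speed $\epsilon>0$ and sensitivity $\theta>0$. Put $x_7=1/(1+\theta)$ and $\kappa=\epsilon(1+\theta)$. The system of [8] is then

$$
\dot x=x(1-x)\,G(x,p),\qquad \dot p=\kappa\,p(1-p)(x-x_7) \tag{2}
$$

on $[0,1]^2$. Each edge is invariant, and so is the open square, whose orbits we call *interior*. From (1), $G$ is convex in $x$, strictly so for $N\ge3$, and

$$
G(0,p)=\frac rN-1,\qquad G_x(x,0)>0>G_x(x,1),\qquad G_p(x,p)<0\ \text{ for }x>0. \tag{3}
$$

## 3. Results

We first recall the case of a fixed environment, then state the phase diagram with feedback, and finally describe basins of attraction.

### 3.1. Dynamics in a fixed environment

Fix $p$ and put $h=G(\cdot,p)$. Since $h$ is convex, the set where $h<0$ is an interval. Apart from borderline cases, this gives the five outcomes listed in [8].

If $h(0),h(1)<0$, defection prevails. If $h(0)<0<h(1)$, full defection and full cooperation are bistable. If $h(0)>0>h(1)$, the strategies coexist. If $h(0),h(1)>0$, cooperation prevails when $\min h>0$, and it is bistable with coexistence when $\min h<0$.

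### 3.2. Phase diagram with environmental feedback

Write $u=1+\delta_sx_7$ and $v=1-\delta_dx_7$, and define

$$
r_1=\frac N{(1+\delta_s)^{N-1}},\qquad r_2=\frac N{u^{N-1}},\qquad r_3=\frac N{v^{N-1}},\qquad r_4=\frac N{(1-\delta_d)^{N-1}},
$$

$$
r^*=\frac N{\delta_s+\delta_d}\left(\frac{\delta_s}{v^{N-2}}+\frac{\delta_d}{u^{N-2}}\right).
$$

At the points $(1,0)$, $(x_7,0)$, $(x_7,1)$ and $(1,1)$, the value of $G$ is $r/r_i-1$ with $i=1,2,3,4$, respectively.

An equilibrium is a *sink* if both eigenvalues of its Jacobian have negative real part. This is the stability criterion used in [8]. It is a *source* if both have positive real part. An *attracting limit cycle* is an isolated, orbitally asymptotically stable periodic orbit. Periodic orbits are always understood to be nonconstant.

**Theorem 1.** *Let $N\ge2$ be an integer, $r,\epsilon,\theta>0$ and $\delta_s,\delta_d\in(0,1)$. Then $r_1<r_2<N\le r^*<r_3<r_4$, with $r^*=N$ only for $N=2$, and system (2) has the following properties.*

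*(i) The equilibria are the corners $M_1=(0,0)$, $M_2=(1,0)$, $M_3=(0,1)$, $M_4=(1,1)$, together with*

$$
\begin{aligned}
M_5&=(x_5,0),& x_5&=\frac{(N/r)^{1/(N-1)}-1}{\delta_s},&&\text{when } r_1<r<N,\\
M_6&=(x_6,1),& x_6&=\frac{1-(N/r)^{1/(N-1)}}{\delta_d},&&\text{when } N<r<r_4,\\
M_7&=(x_7,p_7),& p_7&=\frac{u^{N-1}-N/r}{u^{N-1}-v^{N-1}},&&\text{when } r_2<r<r_3.
\end{aligned}
$$

*(ii) $M_2$, $M_3$ and $M_5$ are always unstable. Within their ranges of existence:*

- *$M_1$ is a sink exactly when $r<N$, and is unstable when $r>N$;*
- *$M_4$ is a sink exactly when $r>r_4$, and is unstable when $r<r_4$;*
- *$M_6$ is a sink exactly when $r>r_3$, and is unstable when $r<r_3$;*
- *$M_7$ is a sink exactly when $r>r^*$, and is a source when $r<r^*$.*

*(iii) If $N<r<r^*$, the open square contains an attracting limit cycle. In this range there are finitely many periodic orbits, and every interior orbit other than $M_7$ approaches one of them.*

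Table 1 lists the resulting regimes, with the region labels of [8, Fig. 5].

**Table 1.** The phase diagram. Region d is empty when $N=2$.

| Region | Range of $r$ | Equilibria besides the corners | Sink |
|---|---|---|---|
| g | $r<r_1$ | none | $M_1$ |
| f | $r_1<r<r_2$ | $M_5$ | $M_1$ |
| e | $r_2<r<N$ | $M_5,M_7$ | $M_1$ |
| d | $N<r<r^*$ | $M_6,M_7$ | none (attracting limit cycle) |
| c | $r^*<r<r_3$ | $M_6,M_7$ | $M_7$ |
| b | $r_3<r<r_4$ | $M_6$ | $M_6$ |
| a | $r>r_4$ | none | $M_4$ |

### 3.3. Basins of attraction

On the basis of local stability and simulations, [8] describes the population as settling at the sink whenever there is one. The next result examines this description. It is not used in the proof of Theorem 1.

**Proposition 2.** *Under the assumptions of Theorem 1, the following hold.*

*(a) Every interior orbit converges to $M_6$ if $r_3\le r<r_4$, and to $M_4$ if $r\ge r_4$.*

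*(b) Every interior orbit converges to $M_1$ if $r<r_2$. The same holds for $r_2<r<N$, except for $M_7$ and one orbit that converges to $M_5$.*

*(c) If $N=3$, $\delta_s=\delta_d$ and $\theta>2$, then for $r>r^*$ sufficiently close to $r^*$ an interior periodic orbit coexists with the sink $M_7$.*

*(d) If $r=N\ge3$, all equilibria are unstable and there is no periodic orbit.*

By (c), local stability in region c cannot in general be strengthened to global attraction. By (d), a proof of Theorem 1(iii) must use more than the instability of the equilibria.

## 4. Conclusion and Discussion

For $N<r<r^*$, the limit cycle has a simple explanation. No nonconstant interior orbit can come to rest, so the environment falls through its equilibrium value $p_7$ again and again. Record the fraction of cooperators each time this happens. A very small record is followed by a larger one, because rare cooperators gain in every environment when $r>N$. A record close to $x_7$ is followed by a smaller one, because $M_7$ repels when $r<r^*$. Some record in between must repeat itself.

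This reasoning does not depend on the feedback speed $\epsilon$, nor on how orbits pass the boundary saddles. It leaves open the exact number of cycles in region d, and the parameters in region c for which $M_7$ attracts every interior orbit.

## Appendix A. Equilibria and their stability

We prove parts (i) and (ii) of Theorem 1 and the ordering of the thresholds.

**(1) Existence.** By (2), an equilibrium other than a corner is a zero of $G$ inside one of the segments $p=0$, $p=1$ or $x=x_7$. By (3), $G$ is strictly monotone on each of them. Such a zero is therefore unique, and it exists exactly when $G$ has opposite signs at the two ends of the segment. The end values listed in Section 3.2 and in (3) give the three ranges in (i). Solving $G=0$ gives the coordinates.

**(2) Boundary equilibria.** For $p\in\{0,1\}$ the Jacobian is triangular, with eigenvalues

$$
\lambda_x=(1-2x)G+x(1-x)G_x,\qquad \lambda_p=\kappa(1-2p)(x-x_7).
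$$

Thus $\lambda_p>0$ at $M_2$ and $M_3$, and $\lambda_x>0$ at $M_5$. At $M_1$ and $M_4$ we have $\lambda_p<0$, while $\lambda_x$ equals $r/N-1$ and $1-r/r_4$, respectively. At $M_6$ we have $\lambda_x<0$, while $\lambda_p=\kappa(x_7-x_6)$ has the sign of $-G(x_7,1)=1-r/r_3$.

**(3) Interior equilibrium.** At $M_7$ the determinant is $-\kappa x(1-x)p(1-p)G_p>0$ and the trace is $x(1-x)G_x$. Define $p^*\in(0,1)$ by

$$
p^*=\frac N{r^*}\,\frac{\delta_s\,v^{2-N}}{\delta_s+\delta_d},\qquad 1-p^*=\frac N{r^*}\,\frac{\delta_d\,u^{2-N}}{\delta_s+\delta_d}.
$$

The two expressions add up to 1 by the definition of $r^*$. Substituting in (1) and using $\delta_du+\delta_sv=\delta_s+\delta_d$ gives

$$
G_x(x_7,p^*)=0,\qquad G(x_7,p^*)=\frac r{r^*}-1. \tag{4}
$$

Both $G(x_7,p)$ and $G_x(x_7,p)$ strictly decrease in $p$. Hence

$$
\operatorname{sign}G_x(x_7,p_7)=\operatorname{sign}(p^*-p_7)=\operatorname{sign}(r^*-r),
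$$

which completes (ii).

Finally, $x_7$ minimizes the convex function $G(\cdot,p^*)$ by (4). So $G(x_7,1)<G(x_7,p^*)\le G(0,p^*)$, and the second inequality is strict for $N\ge3$. This says that $N\le r^*<r_3$, with equality only for $N=2$. The other inequalities between the thresholds are immediate. ∎

## Appendix B. Existence of the limit cycle

Let $\Gamma$ be the staircase path

$$
(0,0)\to(x_7,0)\to(x_7,1)\to(1,1).
$$

By (3), $G$ strictly increases along the first leg and strictly decreases along the other two.

**Lemma 3.** *Let $r\ne N$. Suppose that $x-x_7$ is eventually nonnegative, or eventually nonpositive, along an interior orbit. Then the orbit converges to a zero of $G$ on $\Gamma$, or to $M_1$ with $r<N$, or to $M_4$ with $r>r_4$.*

*Proof.* By (2), $p$ is eventually monotone, so it has a limit $\bar p$. Suppose that $\liminf x<\limsup x$. The polynomial $G(\cdot,\bar p)$ is nonzero at $0$, so we can choose $c$ strictly between these two values with $G(c,\bar p)\ne0$. At all late times, $\dot x$ has the sign of $G(c,\bar p)$ whenever $x=c$. The level $c$ can then be crossed in only one direction, a contradiction. Hence $x$ has a limit $\bar x$.

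Now write (2) as

$$
\frac d{dt}\ln\frac p{1-p}=\kappa(x-x_7),\qquad \frac d{dt}\ln\frac x{1-x}=G(x,p).
$$

The first equation gives $\bar p=0$ if $\bar x<x_7$, and $\bar p=1$ if $\bar x>x_7$. So the limit lies on $\Gamma$. If $G(\bar x,\bar p)<0$, the second equation gives $\bar x=0$, so the limit is $M_1$ and $r<N$. If $G(\bar x,\bar p)>0$, it gives $\bar x=1$, so the limit is $M_4$ and $r>r_4$. ∎

*Proof of Theorem 1(iii).* Let $N<r<r^*$. Since $M_7$ is a source, it has a neighborhood $U$ such that every other orbit eventually stays outside $U$. (Take a small ellipse given by a quadratic Lyapunov function of the linearization.)

**(1) The return map.** The only zero of $G$ on $\Gamma$ is $M_7$, and no other orbit converges to it. By Lemma 3, $x-x_7$ changes sign at arbitrarily late times along every other interior orbit.

On the line $x=x_7$, $\dot x$ has the sign of $p_7-p$. Each excursion into $x<x_7$ therefore starts with $p>p_7$ and ends with $p<p_7$. In between, $\dot p<0$, so the orbit crosses

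$$
\Sigma=(0,x_7)\times\{p_7\}
$$

exactly once, and transversally. In particular, the orbit of any $(\xi,p_7)\in\Sigma$ first returns to $\Sigma$ at a point $(R(\xi),p_7)$, after a time $T(\xi)$.

The vector field $F$ of (2) is polynomial, the crossings are transversal, and these orbits never meet the ends of $\Sigma$. So $R$ is analytic on $(0,x_7)$ by the implicit function theorem. It is increasing, since Liouville's formula gives

$$
R'(\xi)=\frac{x_7-\xi}{x_7-R(\xi)}\,\exp\int_0^{T(\xi)}\operatorname{div}F\,dt>0.
$$

**(2) $R(\xi)>\xi$ near $0$.** We have $G(0,p)=r/N-1>0$ for all $p\in[0,1]$. For small $\xi$, it follows that $\dot x>0$ on the whole line $x=\xi$. An orbit that starts on this line stays strictly to its right.

**(3) $R(\xi)<\xi$ near $x_7$.** Suppose that $[\xi,x_7]\times\{p_7\}\subset U$ and $R(\xi)\ge\xi$. Since $R$ is increasing, all later returns lie in this segment. The orbit then visits $U$ at arbitrarily late times, a contradiction.

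**(4) Conclusion.** By steps (2) and (3), the analytic function $R(\xi)-\xi$ has finitely many zeros, and at one of them, $\xi_0$, its sign changes from positive to negative. The zeros correspond to the periodic orbits.

Since $R$ is increasing, every sequence of iterates is monotone. By steps (2) and (3) it cannot tend to $0$ or $x_7$, so it converges to one of these zeros. Iterates starting near $\xi_0$ converge monotonically to $\xi_0$ from either side. By continuous dependence on initial data, every interior orbit other than $M_7$ approaches a periodic orbit, and the orbit through $(\xi_0,p_7)$ is an attracting limit cycle. ∎

## Appendix C. Basins of attraction

We prove Proposition 2.

**(1) No interior equilibrium.** If $r\ge r_3$ or $r<r_2$, then $G(x_7,p)$ has a fixed sign for $0<p<1$. An interior orbit crosses $x=x_7$ at most once, so Lemma 3 applies. The only limit it allows is $M_6$ for $r_3\le r<r_4$, $M_4$ for $r\ge r_4$, and $M_1$ for $r<r_2$. This proves (a) and the first claim of (b).

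**(2) The cases $r_2<r<N$ and $r=N\ge3$.** Put $\Delta(x)=-G_p$, which is independent of $p$ and positive for $x>0$, and put $m(x)=x(1-x)\Delta(x)$. Following the Lyapunov functions of Hsu [10] and Harrison [11] for predator–prey systems, set

$$
V(x,p)=\int_{x_7}^x\frac{\kappa(s-x_7)}{m(s)}\,ds+\int_{p_7}^p\frac{s-p_7}{s(1-s)}\,ds.
$$

This function is positive except at $M_7$ and tends to infinity at the boundary. Since $G(x,p)=G(x,p_7)-\Delta(x)(p-p_7)$,

$$
\dot V=\frac{\kappa\,(x-x_7)\,G(x,p_7)}{\Delta(x)}.
$$

We have $G(0,p_7)\le0=G(x_7,p_7)$, and either this inequality or the convexity of $G(\cdot,p_7)$ is strict. Hence $\dot V>0$ for $x\ne x_7$, and there is no periodic orbit.

At $r=N\ge3$, the corner $M_1$ is unstable because $\dot x>0$ inside the bottom edge. The other equilibria are unstable by Theorem 1(ii). This proves (d).

Now let $r_2<r<N$, and suppose that $x-x_7$ changes sign at arbitrarily late times along an interior orbit. Choose $\eta\in(0,x_7)$ with $G<0$ on the strip $x\le\eta$. The orbit never enters this strip, since it could not leave again. As in Appendix B, it crosses $\Sigma$ at arbitrarily late times, and there $V\le V(\eta,p_7)$. Since $V$ is nondecreasing, the forward orbit stays in a compact subset of the open square.

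By LaSalle's invariance principle, its limit set is an invariant subset of $\{\dot V=0\}=\{x=x_7\}$, and so equals $\{M_7\}$. This is impossible because $M_7$ is a source.

Lemma 3 therefore applies to all interior orbits, and each one other than $M_7$ converges to $M_1$ or $M_5$. As $x_5<x_7$, the point $M_5$ is a hyperbolic saddle whose stable curve is transverse to the bottom edge. Exactly one interior orbit converges to it. This proves (b).

**(3) A cycle in region c.** Put $\phi(x)=G(x,0)/\Delta(x)$. In the coordinates

$$
y=\int_{x_7}^x\frac{ds}{m(s)},\qquad w=\int_{p_7}^p\frac{ds}{s(1-s)},
$$

system (2) reads $\dot y=\Phi(y)-P(w)$, $\dot w=g(y)$. Here $\Phi=\phi(x)-p_7$, $P=p-p_7$ and $g=\kappa(x-x_7)$ vanish at the origin, and $P'(0),g'(0)>0$.

For an analytic family of this form, the Hopf bifurcation theorem [12, Theorem 3.4.2 and Eq. (3.4.11)] says the following. Suppose that $\Phi'(0)$ passes through zero with nonzero speed as the parameter varies, and that at the critical parameter

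$$
\ell=\Phi'''(0)-\Phi''(0)\,\frac{g''(0)}{g'(0)}>0.
$$

Then a periodic orbit exists for all nearby parameters with $\Phi'(0)<0$.

For $N=3$ and $\delta_s=\delta_d=\delta$,

$$
\phi(x)=\frac{1-3/r}{4\delta x}+\frac12+\frac{\delta x}4,\qquad m(x)=\frac{4r\delta}3\,x^2(1-x).
$$

Thus $\Phi'(0)=m(x_7)\phi'(x_7)$ decreases through zero with nonzero speed at $r^*=3/(1-\delta^2x_7^2)$. At this parameter, using $d/dy=m\,d/dx$ and evaluating at $x_7$,

$$
\ell=m^3\phi''\left(\frac{\phi'''}{\phi''}+\frac{2m'}m\right)=m^3\phi''\,\frac{1-3x_7}{x_7(1-x_7)}.
$$

Since $\phi''>0$, this is positive when $x_7<1/3$, that is, when $\theta>2$. This proves (c). ∎
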